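# LOWER BOUNDS FOR INTEGRATED VARIANCE REDUCTION STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we bound the precision attainable by combining separable control variates with the correlation-induction schemes of Avramidis and Wilson, before or after conditioning on a subset of the inputs. These schemes make runs in blocks of size $k$. Different inputs are sampled independently, and for each input all pairs of runs in a block share one negatively quadrant dependent distribution. For every square-integrable response, the least attainable variance per run converges as $k\to\infty$ to the asymptotic variance parameter of Latin hypercube sampling. For monotone responses, no strategy falls below that parameter by more than $2/(k-1)$ times the response variance, whatever the number of inputs. For large $k$, the best constant in place of 2 lies between 1.60 and 1.74. We also bound the total gain on a monotone response by a sum that discounts interactions of order $m$ by $(2/k)^m$; the ratio $2/k$ is best possible for every even $k\ge4$. Finally, we construct activity networks on which all of these strategies, together with cutset conditioning, remove an arbitrarily small fraction of the variance in estimating a completion probability.

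## 1 INTRODUCTION

Avramidis and Wilson (1993, 1996) studied combinations of conditional expectation, control variates, and correlation induction. Their 1993 paper defines a broad class $\mathcal G$ of correlation-induction schemes, none of which can increase the variance of a monotone response. Antithetic variates (AV) and Latin hypercube sampling (LHS) are two members. They showed that, under suitable conditions, conditioning followed by LHS asymptotically dominates four competing strategies, and they noted that AV escapes this comparison. We ask how much could be gained by some other member of $\mathcal G$, chosen with full knowledge of the response.

Most related work gives upper bounds or treats particular schemes. Stein (1987) found the asymptotic variance of LHS. Craiu and Meng (2005) introduced iterated LHS, and Casarin et al. (2021) showed that a family of generalized Latin hypercube samples has the same limit law as LHS. Lemieux (2018) and Wnuk, Gnewuch, and Hebbinghaus (2019) studied negative-dependence conditions under which a scheme is no worse than direct simulation. For jointly normal couplings, Mehler's formula gives the variance exactly; see, for example, Farell (2026). Chattopadhyay, Liu, and Panigrahi (2026) proved a minimax property within a family of antithetic normal schemes for cross-validation. We know of no earlier lower bound that holds response by response over all of $\mathcal G$.

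Section 2 defines the strategies. Section 3 gives two finite-sample bounds for monotone responses. Section 4 treats large blocks and examines the assumptions. Section 5 applies the bounds to stochastic activity networks, and Section 6 states what remains open.

## 2 NOTATION AND BACKGROUND

The response is $Y=y(\mathbf U)$, where $\mathbf U$ is uniform on $(0,1)^d$. It has mean $\theta$ and finite variance $\sigma_Y^2$. Inner products and norms are those of $L^2$.

### 2.1 Analysis of Variance

Let $I$ be the identity on $L^2(0,1)$, and let $\Pi$ replace a function by its mean. For nonempty $J\subseteq\{1,\dots,d\}$, the component $y_J$ is obtained by applying $I-\Pi$ in the coordinates of $J$ and $\Pi$ in the others. The decomposition $y=\theta+\sum_Jy_J$ is orthogonal (Efron and Stein 1981). Put

$$v_m\equiv\sum_{|J|=m}\|y_J\|^2,\qquad \sigma^2_{\rm LH}\equiv\sum_{m\ge2}v_m,\qquad \Gamma(\rho)\equiv\sum_{m\ge1}v_m\rho^m .$$

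For $0\le\rho\le1$ we have $\Gamma(\rho)={\rm Cov}[y(\mathbf U),y(\mathbf U^*)]$, where each coordinate of $\mathbf U^*$ independently copies that of $\mathbf U$ with probability $\rho$ and is otherwise redrawn. This is the covariance used in the theory of noise sensitivity (Benjamini, Kalai, and Schramm 1999).

RESULT 1 (Stein 1987). *The mean of a Latin hypercube sample of size $k$ has variance $[\sigma^2_{\rm LH}+o(1)]/k$ as $k\to\infty$.*

### 2.2 Correlation Induction

For random numbers $(U^{(1)},\dots,U^{(k)})$ with joint distribution $G$, put

$$K_{il}(s,t)\equiv\Pr\{U^{(i)}\le s,\ U^{(l)}\le t\}-st .$$

For $k\ge2$, the class $\mathcal G_k$ consists of the $k$-variate distributions with three properties:

- CI₁. Each $U^{(i)}$ is uniform on $(0,1)$.
- CI₂. $K_{il}\le0$ for $i\ne l$ (negative quadrant dependence).
- CI₃. $K_{il}$ is the same function $K$ for all $i\neq l$.

These are the conditions of Avramidis and Wilson (1993). We read their equality of bivariate marginals as referring to ordered pairs, so $K$ is symmetric. Let $G_0$ denote independent sampling, and write

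$$\lambda\equiv1/(k-1).$$

We use Hoeffding's covariance formula in the following form; see Lehmann (1966).

RESULT 2. *If $\phi,\psi\in L^2(0,1)$ are nondecreasing, then*

$${\rm Cov}[\phi(U^{(1)}),\psi(U^{(2)})]=\iint K_{12}(s,t)\,d\phi(s)\,d\psi(t).$$

Given CI₁ and CI₃, condition CI₂ is necessary if $G$ is never to increase the variance of a monotone response. Suppose $K(s,t)>0$, sample the inputs independently from $G$, and take

$$y=\prod_j\frac{1_{\{u_j>s\}}}{1-s}+\prod_j\frac{1_{\{u_j>t\}}}{1-t}.$$

Then $\theta=2$, while the responses on two runs satisfy $E[Y^{(1)}Y^{(2)}]\ge[1+K(s,t)]^d>4$ for large $d$.

EXAMPLE 1. Let $k\ge4$ be even. Cut $(0,1)$ at $s_1=(1-\lambda)/2$ and $s_2=(1+\lambda)/2$, and let $x(u)$ equal $-1,0,1$ on the three cells. With probability $\lambda$, send all $k$ runs to the middle cell. Otherwise send a random half to the lower cell and the rest to the upper cell. Positions within cells are independent and uniform.

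For two runs, the label pair $(0,0)$ has probability $\lambda$. Each of $(1,1)$ and $(-1,-1)$ has probability $(1-\lambda)^2/4$, and each of $(1,-1)$ and $(-1,1)$ has probability $(1-\lambda^2)/4$. Hence

$$K(s_1,s_1)=K(s_2,s_2)=0,\qquad K(s_1,s_2)=-\lambda(1-\lambda)/2. \tag{1}$$

The function $K$ vanishes on the boundary of the square and is bilinear on each of the nine rectangles. Thus $K\le0$, and this distribution belongs to $\mathcal G_k$. ■

### 2.3 Integrated Strategies

A *strategy of size $k$* consists of distributions $G_1,\dots,G_d\in\mathcal G_k$ and a separable control $C=\sum_j\phi_j(U_j)$, where each $\phi_j\in L^2(0,1)$ has mean zero. A block of runs $\mathbf U^{(1)},\dots,\mathbf U^{(k)}$ is generated by drawing the columns $(U_j^{(1)},\dots,U_j^{(k)})\sim G_j$ independently. The estimator $\hat\theta(n)$ averages $Y-C$ over $n/k$ independent blocks. Its variance per run,

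$$\sigma^2_{\rm S}\equiv n\,{\rm Var}[\hat\theta(n)],$$

does not depend on $n$. Some of our results assume:

- (M) For each $j$ with $G_j\ne G_0$, the function $y$ is either nondecreasing in $u_j$ or nonincreasing in $u_j$.

The direction may depend on $j$, but not on the other arguments.

This formulation covers three further cases.

(a) Conditioning on a subset of the random numbers replaces $Y$ by $Z=E[Y\mid U_j:j\in I_X]$. This is another response, and it inherits (M).

(b) If finitely many control coefficients are estimated from a growing number of blocks, the asymptotic variance parameter is that of the best fixed coefficients (Nelson 1990). Our bounds apply to that parameter.

(c) Only the joint law of two runs affects the variance. The bounds therefore apply to the "coordinatewise independent NQD" schemes of Wnuk, Gnewuch, and Hebbinghaus (2019).

Components with different index sets are uncorrelated even across runs, as is seen by integrating out a column that only one of them uses. The control changes only the components with $|J|=1$. Discarding their nonnegative contribution gives

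$$\sigma^2_{\rm S}\ge\sigma^2_{\rm LH}-\Delta,\qquad
\Delta\equiv-\frac1k\sum_{i\ne l}\sum_{|J|\ge2}{\rm Cov}[y_J(\mathbf U^{(i)}),y_J(\mathbf U^{(l)})]. \tag{2}$$

Equality holds for $C=\sum_jy_{\{j\}}$. Relation (2) needs neither CI₂ nor CI₃.

## 3 LOWER BOUNDS FOR MONOTONE RESPONSES

The interactions of a monotone response are not themselves monotone, so Result 2 does not determine the signs of the terms of $\Delta$. We first express $\Delta$ through nonnegative weights, and then find the constraints that monotonicity puts on those weights.

### 3.1 Variation Within and Between Blocks

Define $(P_j\phi)(u)\equiv E[\phi(U_j^{(2)})\mid U_j^{(1)}=u]$. This operator is self-adjoint by CI₃, and $P_j\Pi=\Pi P_j=\Pi$. Put

$$Q_j\equiv P_j-\Pi,\qquad A_j\equiv\frac{I-P_j}{1+\lambda},\qquad B_j\equiv\frac{\lambda(I-\Pi)+Q_j}{1+\lambda}.$$

Then

$$A_j+B_j=I-\Pi,\qquad B_j-\lambda A_j=Q_j. \tag{3}$$

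Both $A_j$ and $B_j$ are positive semidefinite, because

$$\langle\phi,A_j\phi\rangle=\frac{k-1}{2k}E\big[\{\phi(U_j^{(1)})-\phi(U_j^{(2)})\}^2\big],\qquad
\langle\phi,B_j\phi\rangle={\rm Var}\Big[\frac1k\sum_i\phi(U_j^{(i)})\Big]. \tag{4}$$

Define weights $w_{ab}$ as the coefficients of the polynomial

$$W(\alpha,\beta)\equiv\Big\langle y,\bigotimes_{j=1}^d(\Pi+\alpha A_j+\beta B_j)\,y\Big\rangle-\theta^2=\sum_{a+b\ge1}w_{ab}\,\alpha^a\beta^b .$$

LEMMA 1. *The weights are nonnegative, and*

$$\sum_{a+b=m}w_{ab}=v_m,\qquad \Delta=\sum_{a+b\ge2}(-\lambda)^{a-1}w_{ab}. \tag{5}$$

PROOF. Each $w_{ab}$ is a sum of quadratic forms of tensor products of positive semidefinite operators, so it is nonnegative. By (3), $W(\rho,\rho)=\Gamma(\rho)$, which gives the first identity. Since $Q_j=(I-\Pi)P_j(I-\Pi)$, relation (3) also gives

$$W(-\lambda t,t)=\sum_Jt^{|J|}\,{\rm Cov}[y_J(\mathbf U^{(1)}),y_J(\mathbf U^{(2)})].$$

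Add the coefficients of $t^m$ for $m\ge2$ and multiply by $-1/\lambda$. ■

The next lemma applies the usual one-coordinate-at-a-time argument for quadrant dependence to a family of auxiliary couplings.

LEMMA 2. *If* (M) *holds, then*

$$\frac{\partial}{\partial t}W(\rho-\lambda t,\ \rho+t)\le0\qquad\text{for }\rho,t\ge0,\ \rho+t\le1 .$$

PROOF. By (3), the $j$th factor in $W(\rho-\lambda t,\rho+t)$ is

$$M_j=(1-\rho-t)\Pi+\rho I+tP_j .$$

This is the conditional expectation operator of a pair $(X_j,X_j')$ of random numbers. The pair is independent, equal, or drawn from the bivariate marginal of $G_j$, with the three displayed probabilities. Take these pairs independent over $j$. Since $\partial M_j/\partial t=Q_j$, the derivative equals

$$\sum_jE\big\langle y(\cdot,\mathbf X_{-j}),\,Q_j\,y(\cdot,\mathbf X'_{-j})\big\rangle,$$

where the inner product is taken in the $j$th argument. If $G_j=G_0$, then $Q_j=0$. Otherwise the two sections are almost surely square-integrable and monotone in the same direction. The inner product is their covariance under the bivariate marginal of $G_j$, which is nonpositive by Result 2 and CI₂. ■

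### 3.2 Comparison with Latin Hypercube Sampling

Let $c_k\equiv(\lambda+\sqrt{12+\lambda^2})/2$. Then $c_3=2$, and $c_k$ decreases to $\sqrt3$.

PROPOSITION 1. *For every $d$, every response and strategy of size $k$ that satisfy* (M) *have*

$$\sigma^2_{\rm S}\ \ge\ \sigma^2_{\rm LH}-\frac{c_k}{k-1}\,\sigma_Y^2. \tag{6}$$

*If $v_m=0$ for all $m\ge3$, then $c_k$ may be replaced by 1. For even $k$, the constant 1 is best possible already when $d=2$.*

In particular, (6) always holds with the constant 2, the case $k=2$ being trivial.

PROOF. Given $r\in(0,1]$, choose $\rho,t\ge0$ with $\rho+t=1$ and $\rho-\lambda t=r$. Lemma 2, divided by $r$, states that

$$\sum w_{ab}\,(b\,r^{a-1}-\lambda a\,r^{a-2})\le0 .$$

Subtracting the left side from the expression for $\Delta$ in (5), we obtain $\Delta\le\sum w_{ab}\,\omega_{ab}$, where

$$\omega_{ab}\equiv1_{\{a+b\ge2\}}(-\lambda)^{a-1}-b\,r^{a-1}+\lambda a\,r^{a-2}.$$

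These coefficients satisfy

$$\omega_{0b}\le0,\qquad \omega_{1b}=1_{\{b\ge1\}}-b+\frac\lambda r\le\frac\lambda r,\qquad \omega_{2b}\le\lambda .$$

If $r\le3/4$, then $ar^{a-2}$ is nonincreasing for $a\ge3$, so $\omega_{ab}\le\lambda(\lambda+3r)$ for these $a$.

Take $r=1/c_k$, for which $\lambda+3r=c_k$. Every coefficient is then at most $\lambda c_k$. The weights are nonnegative and sum to $\sigma_Y^2$, so (6) follows from (2). If $v_m=0$ for $m\ge3$, only $a\le2$ occurs, and $r=1$ gives $\Delta\le\lambda\sigma_Y^2$.

For sharpness, let each column consist of $k/2$ independent antithetic pairs in random order. Two given entries are antithetic with probability $\lambda$ and otherwise independent, so this distribution is in $\mathcal G_k$. For $0<\varepsilon<1/2$, take

$$y=1_{\{u_1,u_2>1-\varepsilon\}}-1_{\{u_1,u_2<\varepsilon\}} .$$

Here $\sigma_Y^2=2\varepsilon^2$ and $v_1=4\varepsilon^3$. The component $y_{\{1,2\}}$ changes sign when both arguments are reflected, so its covariance between two runs is $-\lambda^2v_2$. Thus $\Delta=\lambda v_2=\lambda(1-2\varepsilon)\sigma_Y^2$. Use the equality case of (2) and let $\varepsilon\to0$. ■

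EXAMPLE 1 (CONTINUED). The error in (6) cannot be made relative to $\sigma^2_{\rm LH}$. Write $x_j=x(u_j)$ and consider the monotone response

$$y={\rm sgn}(x_1+x_2)=\tfrac12x_1\big(1+1_{\{x_2=0\}}\big)+\tfrac12x_2\big(1+1_{\{x_1=0\}}\big).$$

Within a block, each $x_j$ sums to zero and each $1_{\{x_j=0\}}$ is constant. Hence $\sigma^2_{\rm S}=0$ with no control. The response is not additive, so $\sigma^2_{\rm LH}>0$. ■

### 3.3 Comparison with Direct Simulation

Integrating Lemma 2 shows that a gain with $k\ge3$ requires variance in the low-order components.

PROPOSITION 2. *If* (M) *holds, then*

$$\sigma^2_{\rm S}\ \ge\ \sigma_Y^2-(k-1)\sum_{m\ge1}\Big(\frac2k\Big)^mv_m. \tag{7}$$

*In particular, $\sigma^2_{\rm S}\ge\sigma_Y^2-3\Gamma(2/3)$ for all $k\ge3$. For even $k\ge4$ and $0\le\tau<2/k$, no bound of the form $\sigma^2_{\rm S}\ge\sigma_Y^2-c\,\Gamma(\tau)$ holds under* (M) *with $c$ independent of $d$.*

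PROOF. Fix $\rho=2/k$ and let $t$ increase from 0 to $1-2/k$. At the endpoint, $\rho-\lambda t=\lambda$. Lemma 2 therefore gives $W(\lambda,1)\le\Gamma(2/k)$. By (5),

$$\lambda\Delta\le\sum_{a+b\ge2}\lambda^aw_{ab}=W(\lambda,1)-\lambda w_{10}-w_{01}\le\Gamma(2/k)-\lambda v_1 .$$

Substitution in (2) proves (7). The second assertion holds because $(k-1)(2/k)^m\le2(2/3)^{m-1}$ for $k\ge3$.

For the last assertion, use Example 1 in every column, no control, and the nondecreasing response

$$y=\prod_j1_{\{u_j>s_1\}}-\prod_j1_{\{u_j\le s_2\}} ,$$

which has mean zero. Put $h(\tau)\equiv s_2^2+\tau s_1s_2$. By (1),

$$\Pr\{U^{(1)}>s_1,\,U^{(2)}>s_1\}=\Pr\{U^{(1)}\le s_2,\,U^{(2)}\le s_2\}=h(0),$$

$$\Pr\{U^{(1)}>s_1,\,U^{(2)}\le s_2\}=s_2^2+\lambda(1-\lambda)/2=h(2/k).$$

Hence $\sigma_Y^2-\sigma^2_{\rm S}=2(k-1)[h(2/k)^d-h(0)^d]$. Dropping the two negative cross terms in $E[y(\mathbf U)y(\mathbf U^*)]$ gives $\Gamma(\tau)\le2h(\tau)^d$. Since $h$ is strictly increasing, the proposed bound fails for large $d$. ■

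Pairs are therefore exceptional. Consider the response $\prod_j1_{\{u_j>1/2\}}-\prod_j1_{\{u_j\le1/2\}}$, on which AV has zero variance. Here $\Gamma(2/3)\le(5/6)^d\sigma_Y^2$, so no strategy of size $k\ge3$ removes more than the fraction $3(5/6)^d$ of the variance.

## 4 SOME ASYMPTOTIC COMPARISONS

### 4.1 Arbitrary Responses

For a fixed response and growing blocks, monotonicity is not needed.

PROPOSITION 3. *For every square-integrable response, the infimum of $\sigma^2_{\rm S}$ over all strategies of size $k$ converges to $\sigma^2_{\rm LH}$ as $k\to\infty$.*

PROOF. Result 1 gives the upper limit. In (5), the terms with even $a$ are nonpositive, those with odd $a\ge3$ total at most $\lambda^2\sigma_Y^2$, and those with $a=1$ have $b\ge1$. Therefore

$$\Delta\le\lambda^2\sigma_Y^2+\sum b\,w_{ab}=\lambda^2\sigma_Y^2+\sum_j\langle y,B_jy\rangle .$$

Here $B_j$ acts on the $j$th argument, and the equality comes from computing $\partial W/\partial\beta$ at $(1,1)$.

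Since $0\le B_j\le I$, the seminorm $|f|_j\equiv\langle f,B_jf\rangle^{1/2}$ is at most $\|f\|$. For an orthant indicator $f=\prod_i1_{\{u_i>t_i\}}$, relation (4) and CI₂ give $|f|_j^2\le1/(4k)$. These indicators span a dense subspace of $L^2$. Choose a finite combination $\sum_\nu\mu_\nu f_\nu$ within $\varepsilon$ of $y$. Then, for every strategy of size $k$,

$$|y|_j\le\varepsilon+\frac{1}{2\sqrt k}\sum_\nu|\mu_\nu| .$$

Let $k\to\infty$ and then $\varepsilon\to0$, and apply (2). ■

Applied to $Z$, Proposition 3 shows that for a given conditioning set, conditioning followed by LHS is asymptotically best among all strategies whose block size grows.

### 4.2 The Best Constant

Let $\gamma_k$ be the supremum of $(\sigma^2_{\rm LH}-\sigma^2_{\rm S})/\sigma_Y^2$ over all $d$, all responses with $\sigma_Y^2>0$, and all strategies of size $k$ satisfying (M). With $\varphi$ the standard normal density, put

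$$\kappa\equiv4\int_1^\infty z^2\varphi(z)\,dz\approx1.6025 .$$

PROPOSITION 4. $\ \kappa\le\liminf_{k\to\infty}k\gamma_k\le\limsup_{k\to\infty}k\gamma_k\le\sqrt3$.

PROOF. The upper bound follows from Proposition 1. By the equality case of (2), $\gamma_k$ is the supremum of $\Delta/\sigma_Y^2$. Deleting one run from a block leaves the bivariate marginals unchanged, so $\gamma_k\ge\frac{k-1}{k}\gamma_{k+1}$. It thus suffices to treat even $k$.

Use Example 1 in every column, and fix an even $d$. Put $\tilde x_j=x_j$ if $x_j\ne0$, and $\tilde x_j={\rm sgn}(\sum_ix_i)$ otherwise. Let

$$y=g\Big(d^{-1/2}\sum_j\tilde x_j\Big),\qquad g(z)\equiv{\rm sgn}(z)\max\{z^2-1,0\}.$$

Each $\tilde x_j$ is a nondecreasing odd function of $(x_1,\dots,x_d)$, and hence so is $y$.

Put $e\equiv1_{\{x=0\}}-\lambda$. The functions $1,x,e$ form an orthogonal basis for functions of the cell label, with $\|x\|^2=1-\lambda$ and $\|e\|^2=\lambda(1-\lambda)$. The pair probabilities in Example 1 give $P_jx=-\lambda x$ and $P_je=e$. On this space, therefore, $A_j$ projects onto $x$ and $B_j$ projects onto $e$.

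It follows that $w_{ab}$ is the squared norm of the part of $y$ having $a$ factors $x$ and $b$ factors $e$ in the product basis. Since $y$ is odd, $w_{ab}=0$ for even $a$. By (5) and symmetry,

$$\Delta\ge w_{11}=d(d-1)\frac{(E[Yx_1e_2])^2}{\lambda(1-\lambda)^2}=\lambda\,d(d-1)\,\delta^2,$$

where $e_2=e(U_2)$ and $\delta\equiv E[Yx_1\mid x_2=0]-E[Yx_1\mid x_2\ne0]$.

As $k\to\infty$, the labels converge in distribution to independent random signs. For these signs, $R\equiv\sum_{j\ne2}x_j$ is an odd integer. Write $g_\pm\equiv g((R\pm1)/\sqrt d)$. Setting $x_2=0$ gives the response $g_+$ if $R>0$ and $g_-$ if $R<0$. Averaging over $x_2=\pm1$ gives $(g_++g_-)/2$. The difference is ${\rm sgn}(R)(g_+-g_-)/2$, and $E[x_1\mid R]=R/(d-1)$. Consequently

$$\liminf_{k\to\infty}k\gamma_k\ \ge\ \frac d{d-1}\cdot\frac{\big(E[\,|R|(g_+-g_-)/2\,]\big)^2}{E[(g_+^2+g_-^2)/2]} .$$

Now let $d\to\infty$. The variable $R/\sqrt d$ converges in distribution to a standard normal $\xi$, and each of its moments stays bounded. The derivative $g'(z)=2|z|1_{\{|z|>1\}}$ has linear growth and is continuous except at $\pm1$. The right side therefore tends to

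$$\frac{\big(E[\,|\xi|g'(\xi)]\big)^2}{E[g(\xi)^2]} .$$

The numerator is $\kappa^2$. Integration by parts, using $(z^2-1)\varphi=-(z\varphi)'$, shows that the denominator is $\kappa$. ■

### 4.3 The Role of the Assumptions

EXAMPLE 2. None of (M), CI₂, and CI₃ can be dropped from Proposition 1. Let $k\ge4$ be even.

(a) Under Example 1, the nonmonotone response $x(u_1)e(u_2)$ has $\sigma^2_{\rm S}=0$ and $\sigma^2_{\rm LH}=\sigma_Y^2$.

(b) The monotone response $1_{\{u_1+u_2\le1\}}$ has $\sigma^2_{\rm LH}=1/12$. It is estimated exactly by $k/2$ independent antithetic pairs in fixed positions, a scheme that violates only CI₃.

(c) The same response is estimated exactly if column $j$ has entries $1/2\pm D_j$, where $D_j$ is a single uniform variable on $(0,1/2)$ and a random half of the signs are positive. Indeed, the column with the larger $D_j$ determines the response. This scheme violates only CI₂. ■

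Outside $\mathcal G_k$, however, a gain on a smooth response forces a loss on one fixed test problem. Let $\partial_J$ denote differentiation once in each coordinate of $J$.

PROPOSITION 5. *Let the columns be independent with a common distribution $G$, assumed to satisfy only* CI₁. *Let $\eta$ be the value of $\sigma^2_{\rm S}-\sigma^2_{\rm LH}$ for the response $\max\{U_1,U_2\}$ with no control. Then $\eta\ge0$, and for every $y\in C^d([0,1]^d)$ and every separable control,*

$$\sigma^2_{\rm S}\ \ge\ \sigma^2_{\rm LH}-\eta\sum_{|J|\ge2}\|\partial_Jy_J\|^2 .$$

PROOF. Put $\chi_s(u)\equiv1_{\{u>s\}}-(1-s)$, so that $E[\chi_s(U^{(i)})\chi_t(U^{(l)})]=K_{il}(s,t)$. The interaction of $\max\{u_1,u_2\}$ is $-\int_0^1\chi_s(u_1)\chi_s(u_2)\,ds$. Its covariance between runs $i$ and $l$ is $\|K_{il}\|^2$. Thus (2) gives

$$\eta\ge\frac1k\sum_{i\ne l}\|K_{il}\|^2 .$$

Since $y_J$ has mean zero in each of its arguments,

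$$y_J(\mathbf u)=\int\partial_Jy_J(\mathbf s)\prod_{j\in J}\chi_{s_j}(u_j)\,d\mathbf s .$$

By the Cauchy–Schwarz inequality, its covariance between runs $i$ and $l$ has magnitude at most $\|K_{il}\|^{|J|}\|\partial_Jy_J\|^2$. Use $\|K_{il}\|\le1$ and sum in (2). ■

So a sequence of such schemes that matches LHS in the limit for two parallel uniform activities cannot asymptotically beat LHS on any smooth response.

## 5 AN APPLICATION

Let $T$ be the completion time of a stochastic activity network whose independent durations are generated by inversion. A uniformly directed cutset (UDC) is a set of activities that meets every source-to-sink path exactly once. Avramidis and Wilson (1993) estimated $\Pr\{T\le t\}$ by conditioning on the durations outside a UDC. Adding LHS, they observed variance ratios of up to 87 on a network with 13 activities. Their path controls are separable, so our bounds cover those as well. We show that no ratio above 1 can be guaranteed.

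We need the following consequence of two classical theorems.

RESULT 3. *For $N$ independent standard bivariate normal pairs with a fixed correlation in $(-1,1)$, the correlation between the two coordinatewise maxima tends to zero as $N\to\infty$.*

Indeed, the normalized maxima converge in distribution to independent Gumbel variables (Sibuya 1960). Their second moments also converge (Pickands 1968), so their squares and their product are uniformly integrable.

Our network has $L$ stages in series. Each stage consists of $N$ parallel chains of $\ell$ activities, and all durations are exponential with mean 1. The response is $Y=1_{\{T\le E[T]\}}$.

PROPOSITION 6. *For every $\varepsilon>0$ there are $L,N,\ell$ with the following property. Let $Z$ be either $Y$ or its conditional expectation given the durations outside any UDC. Then every strategy of every size, applied to $Z$, has $\sigma^2_{\rm S}\ge(1-\varepsilon)\sigma_Y^2$.*

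PROOF. We use two couplings of the inputs: the resampled vector $\mathbf U^*$ with $\rho=2/3$, and the antithetic vector $\mathbf U^-=\mathbf 1-\mathbf U$. Superscripts mark the corresponding outputs. The response $Z$ is nonincreasing in every input. We first show that

$$\sigma^2_{\rm S}\ge\sigma_Z^2-3\,|{\rm Cov}(Z,Z^*)|-|{\rm Cov}(Z,Z^-)|. \tag{8}$$

For $k\ge3$, this follows from Proposition 2. For $k=2$, the main effects of $Z$ are monotone, so their covariances between the runs are nonpositive. Thus (2), with all quantities referring to $Z$, gives

$$\sigma^2_{\rm S}\ge\sigma_Z^2-v_1+{\rm Cov}[Z^{(1)},Z^{(2)}].$$

We have $v_1\le\frac32\Gamma(2/3)$. The antithetic pair has the pointwise smallest possible function $K$, namely $\max\{s+t-1,0\}-st$. Replace the columns by antithetic pairs one at a time, and apply Result 2 conditionally on the other columns. This shows that ${\rm Cov}[Z^{(1)},Z^{(2)}]\ge{\rm Cov}(Z,Z^-)$, which proves (8).

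Next we choose the stages. Under the two couplings, the two versions of one duration have correlations $2/3$ and $1-\pi^2/6$, respectively. As $\ell\to\infty$ with $N$ fixed, the standardized pairs of chain lengths converge to $N$ independent normal pairs with the same correlation. Their fourth moments stay bounded. The correlation between the two versions of a stage time therefore converges to the correlation in Result 3. Choose $N$, and then $\ell$, so that it has magnitude at most $\varepsilon/5$ under both couplings.

Now let $L\to\infty$. The time $T$ is a sum of independent, identically distributed stage times $T_1,\dots,T_L$. By the bivariate central limit theorem, $\sigma_Y^2\to1/4$. Moreover, each of ${\rm Cov}(Y,Y^*)$ and ${\rm Cov}(Y,Y^-)$ tends to $\arcsin(\varrho)/(2\pi)$, where $\varrho$ is the corresponding stage correlation. Both limits have magnitude at most $\varepsilon/20$.

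Finally, two activities in different stages lie on a common path, so every UDC is contained in a single stage $i$. The indicator $Y_i$ of the event $\{T-T_i\le E[T-T_i]\}$ is a function of the durations outside that UDC. Since conditional expectation minimizes mean squared error,

$$E[(Y-Z)^2]\le\Pr\{Y\ne Y_i\}\le\Pr\{|T-E[T]|\le|T_i-E[T_i]|\}.$$

The last probability does not depend on $i$, and it tends to zero by the central limit theorem. Hence $Z$ may be replaced by $Y$ on the right side of (8), with an error that tends to zero uniformly over all UDCs. That side, divided by $\sigma_Y^2$, has a limit of at least $1-4\varepsilon/5$. Any sufficiently large $L$ will do. ■

## 6 CONCLUSIONS AND RECOMMENDATIONS

For a given sampling plan and conditioning set, the strategy recommended by Avramidis and Wilson is asymptotically best in their class as the block size grows. For monotone responses, the largest possible improvement on its limiting variance parameter is of exact order $1/k$ relative to the variance of the conditioned response, uniformly in the dimension.

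Larger improvements must come from elsewhere. The options include small blocks, unequal bivariate marginals, giving up the guarantee for monotone responses, nonseparable controls, and dependent columns as in the orthogonal-array designs of Tang (1993).

Our benchmark is the limiting parameter $\sigma^2_{\rm LH}$, and we do not claim that LHS is best at a fixed sample size. We have not determined the exact constant in Proposition 4. Nor have we determined whether the ratio $2/k$ in Proposition 2 is best possible for odd $k$. We recommend these two questions for further study.
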